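# Nearly tight oracle bounds for stationary points of nondegenerate chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider chance constrained problems with convex data and $S$ scenarios. The limits produced by regularization methods are known to be stationary for a continuous relaxation, and in experiments they tend to be stationary for the original problem as well. We study what it costs to guarantee the latter property. The answer is governed by the number $r$ of distinct scenario probabilities. For nondegenerate problems with a known feasible point, $4(1+S/r)^r$ convex subproblems suffice. Our main result is a nearly matching lower bound when the deterministic constraints are accessed through a separation oracle. For every fixed $r\ge 8$, every randomized algorithm needs $\Omega((S/\log S)^{r-7})$ oracle calls in the worst case to find an exact stationary point. For unrestricted $r$ it needs $2^{\Omega(S^{1/3})}$ calls. These bounds hold for nondegenerate problems with affine data and use no complexity assumption. On the same instances, one linear program yields a stationary point of the relaxation.

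**Keywords:** Chance constrained programming; Stationary points; Regularization; Oracle complexity; Lower bounds.

**AMS classification:** 90C15, 90C26, 90C60.

## 1 Introduction

A decision taken before uncertain data are revealed can rarely be protected against every outcome. *Chance constrained problems* therefore ask only that the random constraints hold with probability at least $1-\varepsilon$. In computations, the distribution is usually replaced by $S$ scenarios. Plain sampling gives them equal probabilities, whereas stratification, scenario reduction or the merging of repeated observations makes the probabilities unequal. Even for convex data, the feasible set is a union of many convex pieces, and global minimization is NP-hard [11]. Many methods therefore aim at a stationary point. In this paper we ask how much work this more modest goal requires.

We first recall what is known. One group of methods works with a reformulation or an approximation. A smoothed quantile constraint was used in [14]. A difference of convex representation was used in [17], together with an iteration bound for its approximate KKT points. Optimality conditions for the scenario problem itself were derived in [1, 2, 18].

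Passing from a reformulation back to the original problem is delicate. In [8] it is shown that strict local minima of approximations may converge to a point which is not a local minimum. Recently, [10] explained why local minima of a lifted problem may fail to project to local minima, and gave a sufficient condition under which they do.

Concerning complexity, finding a local minimum of a general quadratic program over a polytope is NP-hard [3]. Hidden paths give exponential query lower bounds for discrete local search [4]. For chance constraints with equal probabilities, however, nondegeneracy is a strong property. Matoušek [12] showed that in a nondegenerate problem every basic solution with $k$ violated constraints arises from one with $k-1$ violated constraints by dropping a single constraint. See [6] for related algorithms in low dimension. We are not aware of published upper or lower bounds in terms of the number of distinct probabilities.

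Our starting point is the paper of Adam, Branda, Heitsch and Henrion [2], which allows arbitrary probabilities. They relax the binary scenario variables, regularize the relaxation in the spirit of [15], and solve it by Benders' decomposition. Their Theorem 3 states that, under a constraint qualification, limits of stationary points of the regularized problems are stationary for the *relaxed* problem. They report that the limits are often stationary for the *original* problem too, and conjecture that the regularization is responsible. This raises the question whether a better regularization or a cheap final correction could turn the observation into a guarantee.

We obtain the following results, where $r$ is the number of distinct probabilities.

- For nondegenerate convex problems, a stationary point of the original problem can be reached from any feasible point by solving at most $4(1+S/r)^r$ convex subproblems (Theorem 1).
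- The exponent $r$ is optimal up to an additive constant. If the deterministic constraints are given by a separation oracle, then $\Omega((S/\log S)^{r-7})$ calls are necessary for fixed $r\ge8$ (Theorem 2). This holds for randomized algorithms, nondegenerate affine data, an individual chance constraint and every fixed rational $\varepsilon$.
- For unrestricted $r$, the lower bound becomes $2^{\Omega(S^{1/3})}$. In this oracle model, no method with polynomially many calls can therefore strengthen the conclusion of [2, Theorem 3] to stationarity for the original problem.

Section 2 introduces the setting and states the results. Section 3 proves the upper bound, and Section 4 constructs the hard instances. An error bound and two routine proofs are postponed to the Appendix.

## 2 Methodology and main results

We consider the problem

$$
\begin{aligned}
&\underset{x}{\text{minimize}}\ f(x)\\
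&\text{subject to } \sum_{i=1}^S p_i\,\chi\big(\max_{k=1,\dots,K} g_k(x,\xi_i)\le 0\big)\ge 1-\varepsilon,\\
&\qquad\qquad\ \ x\in X:=\{x\in\mathbb R^n: h_l(x)\le 0,\ l=1,\dots,L\}.
\end{aligned}\tag{1}
$$

Here $\chi$ is the characteristic function and $p_i>0$ are the probabilities. The functions $f$, $g_k(\cdot,\xi_i)$ and $h_l$ are convex and continuously differentiable, and $X$ is compact.

### 2.1 Original and relaxed problems

The relaxed problem of [2] is

$$
\begin{aligned}
&\underset{x\in X,\ y\in[0,1]^S}{\text{minimize}}\ f(x)\\
&\text{subject to } p^\top y\ge 1-\varepsilon,\qquad g_k(x,\xi_i)\,y_i\le 0\ \text{ for all } k,i.
\end{aligned}\tag{2}
$$

Its regularization replaces the last constraints by $y_i\le\phi_t(g_k(x,\xi_i))$ and lets $t\to\infty$. The standard choice is a decreasing function with $\phi_t(z)=e^{-tz}$ for $z\ge0$.

Denote the set of violated scenarios by $V(x):=\{i:\max_k g_k(x,\xi_i)>0\}$. A set $U$ of scenarios is *admissible* if $\sum_{i\in U}p_i\le\varepsilon$. Thus $x\in X$ is feasible for (1) exactly when $V(x)$ is admissible. For any set $U$, admissible or not, consider the convex *subproblem*

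$$
P(U):\qquad \underset{x\in X}{\text{minimize}}\ f(x)\quad\text{subject to } g_k(x,\xi_i)\le0\ \text{ for all } k \text{ and all } i\notin U.
$$

A feasible point $x$ is *stationary* for (1) if it satisfies the KKT conditions of $P(U)$ for every admissible $U\supset V(x)$. This is equivalent to the condition in [2, Theorem 1]. We call (1) *nondegenerate* if it satisfies the following assumption, which implies the constraint qualification of [2].

**Assumption 1.** At every $x\in X$, the gradients of those functions $h_l$ and $g_k(\cdot,\xi_i)$ which vanish at $x$ are linearly independent. Moreover, every feasible subproblem $P(U)$ has a unique solution, denoted by $x(U)$.

**Proposition 1.** *Let Assumption 1 hold.*

1. *For a feasible point $x$, the following are equivalent: $x$ is stationary for (1); $x$ is a local minimum of (1); $x=x(U)$ for all admissible $U\supset V(x)$.*
2. *If $U$ is admissible and $P(U)$ is feasible, then $x(U)$ together with $y_i=\chi(i\notin U)$ is a local minimum and a stationary point of (2).*

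Once a feasible point is known, stationarity for the relaxed problem thus costs one subproblem. The next example shows that regularization need not deliver more.

**Example 1.** Let $X=[-1,1]^2$, $f(x)=-x_1-x_2$, $g(x,\xi_i)=x_i$, $p=(0.4,0.6)$ and $\varepsilon=0.4$. Assumption 1 holds. Every feasible point of the regularized problem with $y_1\ge\frac12$ satisfies $x_i\le-t^{-1}\ln y_i$ and
$$y_1y_2\ge y_1\big(1-\tfrac23y_1\big)\ge\tfrac13 .$$
Hence $x^t=(0,t^{-1}\ln3)$, $y^t=(1,\frac13)$ is a local minimum for all $t\ge2$. The limit $\bar x=0$ is not stationary for (1), because $(\delta,0)$ is feasible for every $\delta\in(0,1]$.

### 2.2 Upper and lower bounds

Let the probabilities take $r$ distinct values, with multiplicities $S_1,\dots,S_r$.

**Theorem 1.** *Let Assumption 1 hold and let $x^0$ be feasible for (1). Then Algorithm 3.1 finds a stationary point $\bar x$ with $f(\bar x)\le f(x^0)$ by solving at most*
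$$4\prod_{j=1}^r(S_j+1)\le4\,(1+S/r)^r$$
*subproblems.*

For $r=1$, a polynomial bound can already be extracted from the argument of [12], and we claim no novelty in that case.

For the lower bound we use the standard oracle model for linear programming [9]. All data are affine. The algorithm receives $f$, the scenarios, $p$, $\varepsilon$, a feasible point, and a bound on the encoding length of each deterministic inequality. It accesses $X$ through a *separation oracle*. Given $x$, the oracle either returns a violated inequality $h_l(x)\le0$, as a slave problem returns a feasibility cut, or confirms that $x\in X$ and lists the active inequalities. Only oracle calls are counted. The number $L$ may be exponential, but every subproblem can still be solved with polynomially many calls by the ellipsoid method [9].

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$. Let $r\ge8$ and let $N\ge2$ be a power of two. There is a finite family of problems (1), equipped with feasible points and separation oracles, with the following properties.*

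1. *The problems are nondegenerate, have affine data and $K=1$, and differ only in their deterministic constraints.*
2. *They have $S=O(r^3N\log N)$ scenarios and $r$ distinct probabilities. The dimension and the encoding lengths of the objective and of each inequality are $S^{O(1)}$.*
3. *Every randomized algorithm which returns a stationary point with probability at least $\frac12$ on each of them makes $\Omega(N^{r-7}/r^3)$ oracle calls in the worst case.*

*The implied constants do not depend on $r$ or $N$.*

**Corollary 1.** *Consider nondegenerate affine problems with at most $S$ scenarios, whose dimension and encoding lengths obey the polynomial bound of Theorem 2. For fixed $r\ge8$, the number of oracle calls needed to find a stationary point lies between*
$$\Omega\big((S/\log S)^{r-7}\big)\qquad\text{and}\qquad S^{\,r+O(1)},$$
*where the $O(1)$ in the exponent does not depend on $r$. For unrestricted $r$, this number is at least $2^{\Omega(S^{1/3})}$.*

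*Proof.* The upper bound follows from Theorem 1. For the lower bounds, apply Theorem 2 with $N=\Theta(S/\log S)$, and with $N=2$ and $r=\Theta(S^{1/3})$, respectively. □

## 3 Descent method

In this section we prove Theorem 1. Call $x$ *basic* if $x=x(U)$ for some $U$. By Assumption 1, the KKT multipliers of a basic point are unique and do not depend on $U$. Let $B(x)$ be the set of scenarios with a nonzero multiplier. It is disjoint from $V(x)$. For every $U\supset V(x)$, the KKT conditions give

$$
x(U)=x\ \text{ if } U\cap B(x)=\emptyset,\qquad f(x(U))<f(x)\ \text{ otherwise.}\tag{3}
$$

Call a feasible basic point *terminal* if $V(x)\cup\{i\}$ is inadmissible for every $i\in B(x)$. Terminal points are stationary by (3) and Proposition 1.

The method is recursive, so we allow arbitrary positive weights $p_i$ and any budget $\varepsilon\ge0$ in the definition of admissibility. Let $E$ be the set of scenarios of largest weight and $E'$ the set of all others. For an admissible $A\subset E$, the *reduced problem* $R(A)$ is obtained by deleting the scenarios in $A$, subtracting their weight from the budget, and making the constraints of $E\setminus A$ deterministic. It is nondegenerate and has $r-1$ distinct weights.

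As in the recursion of [13], each pass of the loop either excludes a scenario for good or ensures that it stays violated for good.

**Algorithm 3.1** for finding a terminal point

**Input:** a feasible point $x$

1. If $x(E\cup E')$ is feasible, return it. Otherwise set $A\leftarrow E$.
2. If $A\subset V(x)$, replace $x$ by the output of the algorithm for $R(A)$ started at $x$. If still $A\subset V(x)$, return $x$.
3. Choose $e\in A\setminus V(x)$ and compute $x'=x((A\cup E')\setminus\{e\})$.
4. If $x'$ is infeasible, set $A\leftarrow A\setminus\{e\}$ and go to step 2.
5. If $V(x')\cup\{e\}$ is inadmissible, return $x'$.
6. Set $x\leftarrow x(V(x')\cup\{e\})$ and go to step 2.

*Proof of Theorem 1.* We show by induction on $r$ that the output is terminal and no worse than the input. A point returned in step 1 has $B(x)=\emptyset$, which also covers $r=0$.

In the loop, $x$ stays feasible, $V(x)\subset A\cup E'$, the point $x(A\cup E')$ is infeasible, and $f(x)$ does not increase. In particular, $x$ is feasible for the subproblem in step 3, so $f(x')\le f(x)$.

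Suppose that $x$ is returned in step 2. It is basic and differs from $x(A\cup E')$. Since $A\subset V(x)$, relation (3) shows that $B(x)$ meets $E'$. By induction, $V(x)\cup\{i\}$ is inadmissible for all $i\in B(x)\cap E'$. The same then holds for the heavier scenarios in $B(x)\cap E$, so $x$ is terminal.

If $x'$ is returned in step 5, then $B(x')\subset E$. All its members have the weight of $e$, so $x'$ is terminal.

In step 6 we have $x'\ne x(A\cup E')$, and (3) gives $e\in B(x')$. Thus the new $x$ and all later iterates are strictly better than $x'$. They cannot be feasible for the subproblem defining $x'$, so they all violate $e$. Consequently, no scenario is chosen twice in step 3.

The number $T_r$ of subproblems therefore satisfies $T_0=1$ and
$$T_r\le(|E|+1)T_{r-1}+2|E|+1 .$$
This implies $T_r+3\le(|E|+1)(T_{r-1}+3)$, which gives the product bound. The second bound follows from the inequality of arithmetic and geometric means. □

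## 4 Hard instances

A feasible point stores information in the set of scenarios which it violates. We make this set spell the successive nodes of a hidden path, so that a local minimum can occur only at the last node.

Algorithm 3.1 indicates what is needed for every weight class to contribute a factor $N$. Whenever a group of scenarios in one class ceases to be violated, about $N$ groups of the next lighter class must be brought back before progress can continue. This has to hold for every order in which an algorithm brings them back. We enforce it by a Hadamard code.

### 4.1 Scenarios and their weights

Put $m=r-5$, $C=N^m$, $b=\log_2(4C)$ and $\nu=2b$. A *word* $v\in\{0,1\}^\nu$ consists of a counter $c(v)$, written in binary in its first $b$ bits, and a label in its last $b$ bits. We regard $c$ as a linear function on $\mathbb R^\nu$.

A *path* is a sequence of words $v^0=0,v^1,\dots,v^C$ with $c(v^i)=i$. These words are its *nodes*. Let $F(v^i)=v^{i+1}$ for $i<C$, and let $F(v^C)$ have counter $C+1$ and label zero. We construct one instance for each path.

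Let $\mathcal A$ be the set of the $4N-1$ nonzero vectors in $\mathbb F_2^{\log_2(4N)}$. For $a\in\mathcal A$ put $D(a)=\{a'\in\mathcal A:\langle a,a'\rangle=1\}$. Then

$$
|D(a)|=2N,\qquad |D(a)\cup D(a')|=3N\quad\text{for } a\ne a'.\tag{4}
$$

We use integer weights and normalize them at the end. Put $q=2m+6$ and $w_j=q+3+j$. The scenarios are the following.

- **Registers.** For each *level* $j=0,\dots,m$ and each $a\in\mathcal A$, register $(j,a)$ consists of one *marker* and $2\nu$ *literals* $(i,0),(i,1)$, $i=1,\dots,\nu$. These scenarios have weight $w_j$ and are called *heavy*. The registers of levels $1,\dots,m$ receive distinct *ranks* $1,\dots,m|\mathcal A|$, with lower levels receiving higher ranks.
- **Ballast.** Each heavy scenario of weight $w_j$ has its own ballast of $w_j$ scenarios of weight one.
- **Buffers.** There are twelve buffers, each consisting of $2\nu$ literals. The literals have weight $q$ in four buffers, $q+1$ in four, and $q+2$ in four.
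- **Selectors.** There are six selectors, each with one scenario for every number $0,\dots,m|\mathcal A|$. These scenarios have weight $q$ in three selectors and $q+1$ in the other three.
- **Reservoir and spring.** The reservoir consists of $2q-2$ scenarios of weight one. The spring is one further scenario of weight one.

There are $m+5=r$ distinct weights. Both the number of scenarios and their total weight are $O(m^2N\nu)=O(r^3N\log N)$.

A *configuration* is a set of scenarios, whose members are called *present*. A buffer *holds* $v$ if exactly its literals $(i,v_i)$ are present. A configuration is *standard* if it consists of one word in each buffer, one scenario of each selector, the reservoir, the spring, and, for each heavy scenario, either that scenario or its whole ballast.

All standard configurations have the same weight. We let the budget $W$ exceed this weight by $q+1$. A configuration is admissible if its weight is at most $W$, and its *slack* is $W$ minus its weight.

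Let $Y$ be a set of registers and write $Y_j=\{a:(j,a)\in Y\}$. A register $(J,a)$ with $J\ge1$ is *available* in $Y$ if $Y_j=\mathcal A$ for all $j\le J-2$ and there is a *chain* $a_J=a,a_{J+1},\dots,a_m$ with

$$
a_j\in Y_j,\quad D(a_j)\subset Y_{j-1}\quad(J\le j\le m),\qquad a_j\notin D(a_{j+1})\quad(J\le j<m).\tag{5}
$$

Availability is preserved when $Y$ grows. To measure how many further steps along the path $Y$ can support, we define

$$
\Phi(Y)=\sum_{j=1}^mN^{j-1}\big(|Y_j|-2N\big).
$$

Let $\Phi_J$ be the same sum without the term $j=J-1$. In particular, $\Phi_1=\Phi$.

Suppose that $(J,a)$ is available in $Y$, and put $Y'=Y\setminus\{(J,a)\}$. We call $Y$ *ready* with respect to $(J,a)$ if some register of level at least $J$ is available in $Y'$.

**Lemma 1.** *Let $(J,a)$ be available in $Y$.*

1. *If no available register has a higher rank, then $\Phi_J(Y)=\Phi(Y)$.*
2. *If $Y$ is ready, then $|Y_{J-1}|\ge3N$ and $\Phi(Y')\ge\Phi_J(Y)-1$.*
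3. *If $Y_{J-1}=\mathcal A$ and $\Phi_J(Y)\ge0$, then $Y$ is ready.*

*Proof.* For the first part, let $J\ge2$. Any $a'\in Y_{J-1}\setminus D(a)$ would extend the chain and make $(J-1,a')$ available. Hence $Y_{J-1}=D(a)$, and the omitted term vanishes.

For the second part, $Y_{J-1}$ either equals $\mathcal A$ or contains $D(a)\cup D(a')$ for some $a'\ne a$. Thus $|Y_{J-1}|\ge3N$ by (4). If $J=1$, then $\Phi(Y')=\Phi_1(Y)-1$. If $J\ge2$, then
$$\Phi(Y')=\Phi_J(Y)-N^{J-1}+N^{J-2}\big(|Y_{J-1}|-2N\big)\ge\Phi_J(Y).$$

For the third part, if $J<m$, then $(J+1,a_{J+1})$ is available in $Y'$. If $J=m$, then $Y_m=\{a\}$ would imply
$$\Phi_m(Y)\le(2N-1)\Big(\sum_{j=1}^{m-2}N^{j-1}-N^{m-1}\Big)<0.$$
So there is some $a'\in Y_m\setminus\{a\}$, and $(m,a')$ is available in $Y'$. □

### 4.2 Rounds and their polytopes

A *round* replaces a word $v$ in the buffers by a word $v'$. It starts from a standard configuration with the reservoir removed, in which all buffers hold $v$ and all selectors show $0$. It consists of the following operations, performed in a fixed order.

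- **Phase 1.** Add the reservoir scenarios one by one. Afterwards a register $(J,a)$ with $J\ge1$, all of whose scenarios are present, becomes *active*.
- **Phase 2.** Switch the selectors one by one from $0$ to the rank of the active register.
- **Phase 3.** Erase the literals $(i,1-v_i)$, $i=1,\dots,\nu$, of the active register. Then erase the markers of all registers $(J-1,a')$ with $a'\notin D(a)$. To *erase* a heavy scenario, first remove it or its ballast, whichever is present, in one operation. Then add its ballast scenarios one by one.
- **Phase 4.** Remove the spring. Rewrite the buffers from $v$ to $v'$, one buffer after another and one position at a time. Switch the selectors back to $0$ one by one, and add the spring. Add the ballast scenarios of the active marker one by one, each time removing a reservoir scenario; the marker itself stays. Finally, remove $J+1$ more reservoir scenarios in one operation.
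- **Phase 5** consists of the resulting configuration and has no operations.

The reservoir suffices because $w_J+J+1\le2q-2$. Each operation puts at most one scenario in place, which we call its *key*. When a buffer position is rewritten, the key is the literal $(i,v_i')$, even if it was already present. The operations have the following property.

> **(K)** A key of phases 1–3 remains present until all buffers have been rewritten. A key of phase 4 remains present until the end of the round.

A *mode* is a pair $\mu=(\iota,k)$. Here $k$ is the number of operations performed, and $\iota$ is the rank of the active register, with $\iota=0$ in phase 1. A mode belongs to the phase of its next operation, and the last mode of each positive rank belongs to phase 5. A round has $O(m(\nu+N))=O(m^2N)$ operations, so there are $O(m^3N^2)$ modes. The slack $s_\mu$ depends only on the mode and is given in Table 1.

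| Phase | Slack $s_\mu$ | Weight of the next key, if any |
|---|---|---|
| 1 | $q+2,\dots,3q-1$ | $1$ |
| 2 | $q+1$ | at most $s_\mu$ |
| 3 | $q+1,\dots,q+1+w_m$, less than $3q$ | $1$ |
| 4 | $q+1$ or $q+2$ | at most $s_\mu$ |
| 5 | $w_{J-1}$ | none |

Table 1: Slacks and keys.

A heavy scenario is *free* in a mode, with two exceptions. The scenarios of the active register are not free. In phases 3 and 4, the markers whose erasure has begun are not free. Note that these markers become free again in phase 5. For each free $e$ we introduce a variable $u_e$, where $u_e=1$ means that $e$ is present and $u_e=0$ means that its ballast is present.

In a fixed mode, the indicator $z_e$ of any scenario is now a function of $(v,v',u)$. It is a constant, a single variable, or one minus a single variable. For all binary values of the variables, the configuration has weight $W-s_\mu$. We use the same formulas for fractional values.

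Availability can be computed, level by level from the top, by a circuit of polynomial size with AND and OR gates. We feed the values $z_e$ of the markers into this circuit. For each gate with inputs $\alpha',\alpha''$ we introduce a variable $\alpha$ and impose

$$
\begin{aligned}
\alpha'+\alpha''-1\le\alpha\le\min\{\alpha',\alpha''\}&\qquad\text{(AND)},\\
\max\{\alpha',\alpha''\}\le\alpha\le\alpha'+\alpha''&\qquad\text{(OR)}.
\end{aligned}\tag{6}
$$

With all variables in $[0,1]$, binary inputs force the correct gate values. For arbitrary inputs, a gate with a positive value is true when all positive inputs are rounded up.

For a word $d$ put $\delta_d(v)=\sum_{d_i=0}v_i+\sum_{d_i=1}(1-v_i)$. The path enters only through the following linear inequalities, a variant of the cropped cube of [7]:

$$
\begin{aligned}
1&\le2\delta_d(v)&&\text{if } d \text{ is not a node},\\
v_i'&\le2\delta_d(v)&&\text{if } d \text{ is a node and } F(d)_i=0,\\
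1-v_i'&\le2\delta_d(v)&&\text{if } d \text{ is a node and } F(d)_i=1.
\end{aligned}\tag{7}
$$

For binary $v$ and $v'\in[0,1]^\nu$, they hold exactly when $v$ is a node and $v'=F(v)$.

The polytope $P_\mu$ consists of all points $\sigma=(v,v',u,\alpha)$ with coordinates in $[0,1]$ which satisfy (6), (7) and the following constraints.

- **(a)** $c(v')=c(v)+1$. Outside phase 1, also $c(v)\le C-1$.
- **(b)** $u_e\le u_{e'}$ for every free marker $e$ and every literal $e'$ of its register.
- **(c)** In phase 1, the availability outputs of the circuit sum to at least one. In the other phases, the output of the active register is one. In phase 2, the outputs of all registers of higher rank are zero.
- **(d)** $\Phi+c(v)\ge C$ in phase 1, and $\Phi_J+c(v)\ge C$ otherwise. Here $|Y_j|$ is replaced by the sum of $z_e$ over the markers of level $j$.

We regard the mode as part of a point $\sigma$. Its *support* is $T(\sigma)=\{e:z_e(\sigma)>0\}$, and $Y(\sigma)$ is the set of registers whose marker lies in the support. By (c), the active register is available in $Y(\sigma)$, and in phase 1 some register is. A point with binary coordinates is called a *state*.

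Let $\Lambda$ be an integer of polynomial size larger than all ranks, all values of $k$ and the number of heavy scenarios. Define the *potential*

$$
\pi(\sigma)=\Lambda^3c(v)+\Lambda^2\iota+\Lambda k+\sum_{e\text{ free}}u_e .
$$

We call a point *better* than another if its potential is larger. Among points with integer counters, a lexicographically larger triple $(c(v),\iota,k)$ gives a better point.

The *initial state* has mode $(0,0)$, $v=v^0$, $v'=v^1$ and all $u_e=1$. It satisfies (d) because $\Phi\ge(2N-1)N^{m-1}\ge C$.

### 4.3 Properties of the best point

Let $U$ be admissible. We call $\sigma$ *best in $U$* if it maximizes $\pi$ among all points, of all modes, whose support lies in $U$. By compactness, a best point exists whenever some support lies in $U$.

**Lemma 2.** *A point which is best in an admissible set is a state.*

*Proof.* Round $v$, $v'$ and $u$ up. The resulting configuration has weight $W-s_\mu$ and lies in $T(\sigma)$. If a variable is fractional, then $T(\sigma)$ additionally contains all scenarios whose indicator is one minus this variable. Their total weight must be at most $s_\mu$.

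For $v_i$, these scenarios include a literal of each of the twelve buffers in phases 1–3, and a literal of the active register in phases 4 and 5. By Table 1 this exceeds the slack. Hence $v$ is binary, and $v'=F(v)$ by (7).

For $u_e$, these scenarios form the ballast of $e$, so $u$ is binary in phase 2. In the other phases, round $u$ up and give the gates their correct values. This preserves all constraints and does not enlarge the support. It increases $\pi$ unless $u$ was binary. Thus $u$ is binary, and so are the gate values. □

At a state, call an absent scenario *open* if it is a free literal, or a free marker whose literals are all present.

**Lemma 3.** *Let $\sigma$ be a state with $v\ne v^C$, and put $T=T(\sigma)$.*

1. *In phases 1–4, some better state has its support in $T$ together with the next key, if there is one.*
2. *Outside phase 2, for every open $e$ some better state has its support in $T\cup\{e\}$.*
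3. *In phase 5, if $Y(\sigma)$ is ready with respect to the active register, then some better state has its support in $T$. Otherwise there is an open scenario of weight $s_\mu$.*

*Proof.* For the first part, perform the next operation. At the end of phase 1, activate the available register of highest rank. Its literals are present by (b), constraint (c) holds by its choice, and (d) holds by Lemma 1(1). The only later operations which change $Y(\sigma)$ are the erasures of markers in phase 3. They affect neither the availability of the active register nor $\Phi_J$.

For the second part, set $u_e=1$ and recompute the gates.

For the third part, suppose that $Y(\sigma)$ is ready. Remove the active marker and the rest of the reservoir. The ballast of this marker and of the erased literals is present. We therefore obtain a configuration of mode $(0,0)$ for the node $F(v)$, with marker set $Y'$. Constraint (b) holds because the formerly active marker is absent. Constraint (c) holds by readiness, and (d) holds by Lemma 1(2). The counter has increased, so the new state is better.

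If $Y(\sigma)$ is not ready, then Lemma 1(3) and (d) show that some marker of level $J-1$ is absent. This marker or one of its literals is open, and its weight is $w_{J-1}=s_\mu$. □

We next single out the scenarios whose constraints will hold a state in place. The *locks* of a mode are defined as follows.

- In phases 2, 4 and 5, they are all scenarios of weight greater than $s_\mu$.
- In phases 1 and 3, they are all scenarios of weight $\ell$, where $\ell=q+1$ if $s_\mu=2q$ and $\ell=q$ otherwise. By Table 1, $\ell$ does not divide $s_\mu$.

The set $Q(\sigma)$ of *watched* scenarios of a state consists of the locks, the next key, the free literals, and the free markers whose literals are all present.

**Lemma 4.** *Let $\sigma$ be best in an admissible set $U$, and let $v\ne v^C$. Put $T=T(\sigma)$ and $Q=Q(\sigma)$.*

1. *The set $(U\cap Q)\setminus T$ is empty in phases 2, 4 and 5. In phases 1 and 3 it consists of at most two locks.*
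2. *If $U\subset T\cup Q$, then some admissible superset of $U$ contains the support of a better state.*
3. *Let $\tilde\sigma$ be any point of any mode with $z_e(\tilde\sigma)=0$ for all $e\in Q\setminus U$ and with $\pi(\tilde\sigma)\ge\pi(\sigma)$. Then $\tilde\sigma$ has the same mode and the same $(v,v',u)$ as $\sigma$.*

*Proof.* Since $\sigma$ is best, Lemma 3 has three consequences. In phases 1–4 the next key exists and is not in $U$. Outside phase 2 no open scenario is in $U$. In phase 5 the set $Y=Y(\sigma)$ is not ready.

*Part 1.* In phase 2 all heavy scenarios are locks. Hence in every phase $(U\cap Q)\setminus T$ contains only locks. Its weight is at most $s_\mu<3q$, which gives the claim.

*Part 2.* In phases 2, 4 and 5 we have $U=T$. We add the next key or, in phase 5, the open scenario from Lemma 3(3). Its weight is at most $s_\mu$. In phases 1 and 3, the weight of $U\setminus T$ is a multiple of $\ell$ and is therefore at most $s_\mu-1$. So the next key, which has weight one, can be added.

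*Part 3.* We mark all objects belonging to $\tilde\sigma$ by a tilde. We first show that $\tilde v=v$ and $\tilde\mu=\mu$.

*Case A: $\sigma$ is in phase 1, 2 or 3.* Four buffers consist of locks. At most two of them meet $U\setminus T$, and at most one is partly rewritten in the mode $\tilde\mu$. Take a buffer with neither property. Then $z(\tilde\sigma)$ vanishes on all its literals $(i,1-v_i)$.

If this buffer is already rewritten in $\tilde\mu$, then $\tilde v'=v$. By (a) we get $c(\tilde v)=c(v)-1$, contradicting $\pi(\tilde\sigma)\ge\pi(\sigma)$. So the buffer is not yet rewritten, and $\tilde v=v$. It follows that $(\tilde\iota,\tilde k)\ge(\iota,k)$ lexicographically.

In phase 2, all markers are locks, so $Y(\tilde\sigma)\subset Y$. The active register of $\tilde\sigma$ is then available in $Y$, and (c) gives $\tilde\iota=\iota$. In phase 3, three selectors consist of locks, and one of them does not meet $U\setminus T$. It must show $\iota$ in the mode $\tilde\mu$, so again $\tilde\iota=\iota$. In phase 1, the operations are common to all ranks.

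In each of these phases, $\tilde\mu\ne\mu$ would therefore mean that the next operation of $\mu$ has been performed in $\tilde\mu$. Not all buffers have been rewritten in $\tilde\mu$, so by (K) its key lies in $T(\tilde\sigma)$. This is impossible because the key belongs to $Q\setminus U$.

*Case B: $\sigma$ is in phase 4 or 5, with active register $(J,a)$.* By part 1, every watched scenario in $T(\tilde\sigma)$ belongs to $T$. Put $Y'=Y\setminus\{(J,a)\}$.

Consider a register in $Y(\tilde\sigma)$ which is not active in $\tilde\mu$. By (b), all its literals lie in $T(\tilde\sigma)$. It cannot be $(J,a)$, whose erased literals are locks. Its literals are thus free in $\mu$, hence watched, hence in $T$. Its marker is then watched as well: it is either free with all literals present, or it is an erased marker in phase 4 and thus a lock. We conclude that

$$
\text{every register in } Y(\tilde\sigma)\text{ which is not active in }\tilde\mu\text{ belongs to } Y'.\tag{8}
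$$

Assume that $(J,a)$ is not active in $\tilde\mu$. Let $(\tilde J,\tilde a)$ be the active register of $\tilde\mu$ or, if there is none, any register available in $Y(\tilde\sigma)$.

- If $\tilde J\ge J$, its marker is a lock. Together with (8), this gives $Y(\tilde\sigma)\subset Y'$. Hence $(\tilde J,\tilde a)$ is available in $Y'$.
- If $\tilde J<J$, consider the part $\tilde a_J,\dots,\tilde a_m$ of its chain. The conditions (5) for this part do not involve $(\tilde J,\tilde a)$, because $\tilde a_{J-1}\notin D(\tilde a_J)$. By (8) they hold in $Y'$. Moreover, $Y'_j=\mathcal A$ for $j\le J-2$, since $(J,a)$ is available in $Y$. Hence $(J,\tilde a_J)$ is available in $Y'$.

In both cases $Y$ is ready. In phase 5 this has been excluded. In phase 4 we have $Y_{J-1}=D(a)$, which contradicts Lemma 1(2).

Thus $(J,a)$ is active in $\tilde\mu$. Its literals $(i,1-v_i)$ are locks, so $z(\tilde\sigma)$ vanishes on them. This is possible only if, in $\tilde\mu$, a literal has been removed at every position and $\tilde v=v$. The potential now gives $\tilde k\ge k$. The case $\tilde k>k$ is excluded by (K) in phase 4 and does not exist in phase 5.

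In both cases A and B we have $\tilde\mu=\mu$ and $\tilde v=v$, and thus $\tilde v'=v'$ by (7). Every absent free literal of $\sigma$ lies in $Q\setminus U$. Every absent free marker either lies in $Q\setminus U$ or has an absent literal. With (b) this gives $\tilde u\le u$, and $\pi(\tilde\sigma)\ge\pi(\sigma)$ forces $\tilde u=u$. □

### 4.4 The chance constrained problem

On each $P_\mu$ there are nonnegative affine functions $\rho_e$ of $(v,v',u)$, with integer coefficients, such that at every state

$$
\rho_e(\sigma)=0\ \text{ for } e\in Q(\sigma),\qquad \rho_e(\sigma)\ge1\ \text{ for } e\notin Q(\sigma).\tag{9}
$$

Indeed, take $\rho_e=0$ for the locks, the free literals and a key which is determined by the mode. For a free marker which is not a lock, take the sum of $1-u_{e'}$ over its literals. If the key is one of two scenarios, selected by a bit $v_i$ or $v'_i$, use this bit and its complement. Take $\rho_e=1$ in all other cases.

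We combine the modes by the disjunctive construction of Balas [5]. The vector $x\in[0,1]^n$ contains, for every mode, a number $\lambda_\mu$ and a copy of the variables of $P_\mu$. We require $\sum_\mu\lambda_\mu=1$. On each copy we impose the inequalities of $P_\mu$, with all constant terms multiplied by $\lambda_\mu$. Equations are written as two inequalities. Denote the resulting polytope by $X^0$.

Every point $\sigma\in P_\mu$ gives a point $x^\sigma\in X^0$ with $\lambda_\mu=1$, and $X^0$ is the convex hull of these points. The functions $z_e$, $\rho_e$ and $\pi$ extend to linear functions of $x$.

Let the integer $\Delta$ bound the absolute values of all coefficients of these functions and inequalities, as well as the values of $\pi$ on $X^0$. We choose it independently of the path, with $\log\Delta=S^{O(1)}$. Also $n=S^{O(1)}$. Put

$$
G=n\Delta,\qquad H=(n+1)!\,\Delta^n,\qquad \eta=\frac1{4GH},\qquad \tau=\frac{\eta}{10GH}.
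$$

We obtain $X$ from $X^0$ by increasing each right-hand side by its own number $\theta_l\in[0,\tau]$. The objective and the scenario constraints are

$$
f(x)=-\pi(x)+\gamma^\top x,\qquad g(x,\xi_e)=z_e(x)-\eta\rho_e(x)-\theta_e,\tag{10}
$$

where $\|\gamma\|_1\le\tau$ and $\theta_e\in[0,\tau]$. A point $x\in X$ is feasible if $V(x)$ has weight at most $W$.

The term $\eta\rho_e$ makes the absent scenarios which are not watched strictly satisfied. The much smaller terms $\theta$ and $\gamma$ will provide nondegeneracy. Since $V(x^\sigma)\subset T(\sigma)$, every state gives a feasible point.

**Proposition 2.** *For every such $\theta$ and $\gamma$ and every local minimum $\bar x$, at least ten of the twelve buffers hold $v^C$ in the configuration $V(\bar x)$.*

*Proof.* Put $U=V(\bar x)$. By convexity, $\bar x$ solves $P(U')$ for every admissible $U'\supset U$.

Since $\|\bar x\|_\infty\le2$, every $e\notin U$ satisfies $z_e(\bar x)\le2G\eta+\tau<1/H$. By Lemma 6 in the Appendix, some point of $X^0$ has $z_e\le0$ for all $e\notin U$. It is a convex combination of points $x^\sigma$, and $z\ge0$ at these points. Hence some support lies in $U$. Let $\sigma$ be best in $U$. By Lemma 2 it is a state.

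Assume that its node is not $v^C$, and write $T=T(\sigma)$ and $Q=Q(\sigma)$. The point $x^\sigma$ is feasible for $P(U)$, so $\pi(\bar x)\ge\pi(\sigma)-2\tau$. Consider the polytope

$$
Z=\{x\in X^0:\ z_e(x)\le0\text{ for } e\in Q\setminus U,\ \ \pi(x)\ge\pi(\sigma)\},
$$

which contains $x^\sigma$. Write any of its points as a convex combination of points $x^{\tilde\sigma}$ with positive coefficients. Each $z(\tilde\sigma)$ vanishes on $Q\setminus U$. By Lemma 4(3), no $\tilde\sigma$ is better than $\sigma$. So all of them have potential $\pi(\sigma)$ and share the mode and $(v,v',u)$ with $\sigma$. Therefore $z$, $\rho$ and $\pi$ are constant on $Z$.

Let $\omega$ be the distance from $\bar x$ to $Z$ in the maximum norm. For $e\in Q\setminus U$, relations (9) and (10) give $z_e(\bar x)\le\eta G\omega+\tau$. Thus $\bar x$ violates the inequalities defining $Z$ by at most $\eta G\omega+2\tau$. Lemma 6 yields

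$$
\omega\le H(\eta G\omega+2\tau)=\tfrac14\omega+2H\tau,\qquad\text{and so}\qquad G\omega\le3GH\tau=0.3\,\eta.
$$

For $e\notin T\cup Q$ we now obtain
$$g(\bar x,\xi_e)\le G\omega-\eta(1-G\omega)<0 .$$
Hence $U\subset T\cup Q$. By Lemma 4(2), an admissible set $U'\supset U$ contains the support of a better state $\sigma^+$. The potentials of states are integers, so

$$
f(x^{\sigma^+})\le-\pi(\sigma)-1+\tau<-\pi(\sigma)-G\omega-2\tau\le f(\bar x).
$$

This contradicts the optimality of $\bar x$ for $P(U')$.

The node of $\sigma$ is therefore $v^C$, and by (a) the state is in phase 1. All twelve buffers hold $v^C$ in $T(\sigma)$. The set $U\setminus T(\sigma)$ has weight less than $3q$, so it meets at most two of them. □

### 4.5 Counting the oracle calls

A *query* to the path specifies a word $d$. The answer says whether $d$ is a node and, if so, gives $F(d)$. The next lemma is proved in Appendix B.

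**Lemma 5.** *The numbers $\theta$ and the vector $\gamma$ can be chosen independently of the path, each with encoding length $S^{O(1)}$, so that for every path:*

1. *Assumption 1 holds;*
2. *$X$ has a separation oracle which makes at most one query per mode in each call.*

*Proof of Theorem 2.* We first normalize the weights. Let $W_0$ be their sum. Choose an integer $W_1=O(W_0)$ such that $\varepsilon W_1$ is an integer and $\min\{\varepsilon,1-\varepsilon\}W_1\ge W_0$. Add $\varepsilon W_1-W$ scenarios with $g\equiv1$ and $(1-\varepsilon)W_1-(W_0-W)$ scenarios with $g\equiv-1$, all of weight one. The total weight is now $W_1$.

Dividing the weights by $W_1$ gives a problem (1) with the prescribed $\varepsilon$ and an unchanged feasible set. The new constraints are never active, so Assumption 1 is preserved. This proves the first two assertions. The feasible point given to the algorithm is that of the initial state, which requires one query.

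Now choose the labels of $v^1,\dots,v^C$ independently and uniformly among the $4C$ possibilities. Consider any procedure which makes at most $C$ queries. Call a query *lucky* if it hits a node $v^i$, $i\ge1$, before $v^{i-1}$ has been queried.

Until the first lucky query, the label of every node whose predecessor has not been queried is conditionally uniform on at least $3C$ values. A lucky query thus occurs with probability at most $C/(3C)=\frac13$. Without one, querying $v^C$ takes $C+1$ queries. Hence the procedure queries $v^C$ with probability at most $\frac13$.

Suppose that an algorithm makes at most $T_*$ oracle calls and succeeds with probability at least $\frac12$ on every instance. Let $M$ be the number of modes. By Lemma 5, it can be simulated with $MT_*+1$ queries. By Propositions 1 and 2, a successful output determines $v^C$, which we then query. Consequently $MT_*+2>C$, and

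$$
T_*\ge\frac{C-1}{M}=\Omega\Big(\frac{N^m}{m^3N^2}\Big)=\Omega\Big(\frac{N^{r-7}}{r^3}\Big).\qquad\square
$$

## Conclusions

For nondegenerate convex problems with a known feasible point, stationarity for the relaxed problem costs one subproblem. Stationarity for the original problem costs at most $4(1+S/r)^r$ subproblems. In the separation oracle model, the exponent $r$ cannot be lowered by more than an absolute constant. Thus the stronger guarantee is available at polynomial cost when the number of distinct probabilities is bounded, but not in general.

The lower bound is a worst-case statement about exact stationary points. It uses exponentially many deterministic inequalities and very small numbers of polynomial encoding length. It does not apply to the gas network problem of [2] and does not contradict the numerical experience reported there. We have not determined the additive constant in the exponent, and our lower bound gives no information for $r\le7$.

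## A Error bound for integer systems

We use the following standard form of Hoffman's error bound.

**Lemma 6.** *Let $Ax\le d$ be a system in $n$ variables with integer data of absolute value at most $\Delta\ge1$, and put $H=(n+1)!\,\Delta^n$. Suppose that $\bar x$ violates each inequality by at most $\zeta\ge0$. If $\zeta<1/H$, then the system is solvable. If the system is solvable, then it has a solution $x$ with $\|x-\bar x\|_\infty\le H\zeta$.*

*Proof.* If the system is not solvable, Farkas' lemma gives a basic solution $y\ge0$ of $y^\top A=0$, $y^\top d=-1$. It has at most $n+1$ nonzero entries, each at most $n!\Delta^n$ by Cramer's rule. Then $0=y^\top A\bar x\le-1+H\zeta$, which proves the first claim.

For the second claim we use [16, Theorem 10.5] with the zero objective. It states that if $Ax\le d$ and $Ax\le d'$ are both solvable, then every solution of one system lies within maximum distance $n\beta\|d-d'\|_\infty$ of a solution of the other. Here $\beta$ bounds the entries of the inverses of all nonsingular submatrices of $A$. We may take $\beta=(n-1)!\Delta^{n-1}$. □

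The constant $H$ does not depend on the number of inequalities.

## B Proofs

*Proposition 1.* By convexity and Assumption 1, the KKT conditions of $P(U)$ characterize its solution. So the first and third conditions are equivalent.

Let $x$ be a local minimum and let $U\supset V(x)$ be admissible. The feasible set of $P(U)$ is a convex subset of that of (1) and contains $x$. Hence $x=x(U)$. Conversely, let the third condition hold. Every feasible $x'$ sufficiently close to $x$ has an admissible set $V(x')\supset V(x)$. Then $x=x(V(x'))$ gives $f(x)\le f(x')$.

For the second part, every feasible point of (2) close to the given one has $y_i>0$ for all $i\notin U$. Its $x$ component is thus feasible for $P(U)$, which proves local minimality. The multipliers of $P(U)$, extended by zeros, satisfy the stationarity conditions for (2) in [2, Theorem 1]. □

*Lemma 5.* List all scenario inequalities and all deterministic inequalities which occur for at least one path. The list has $2^{S^{O(1)}}$ entries, and each receives its own number $\theta$. Put $\tau'=\tau/(8\nu)$. We take $\theta\in[\tau/2,\tau]$ for the inequalities coming from (7), $\theta\in[0,\tau']$ for all others, and $\gamma\in[0,\tau/n]^n$.

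A minimal linearly dependent set of rows has at most $n+1$ members. They can be active simultaneously only if $\theta$ satisfies a nontrivial linear equation. A subproblem with more than one solution has an optimal edge. Its direction is determined by $n-1$ rows and is orthogonal to $\nabla f$, which is a nontrivial linear equation for $\gamma$.

Thus Assumption 1 holds for all paths whenever $(\theta,\gamma)$ avoids $2^{S^{O(1)}}$ hyperplanes. A hyperplane contains at most a fraction $1/\kappa$ of a grid with $\kappa$ values per coordinate. Hence a regular grid with $\kappa=2^{S^{O(1)}}$ contains a suitable point. This proves the first assertion.

Given $x$, the oracle first checks the inequalities which do not depend on the path, and returns the first violated one. Suppose that all of them hold, and fix a mode with variables $\lambda$, $v$ and $v'$. Then the numbers $v_i$, $\lambda-v_i$, $v_i'$ and $\lambda-v'_i$ are at least $-\tau'$. The inequalities (7) for a word $d$ now read

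$$
\psi\le2\delta_d+\theta,\qquad \psi\in\{\lambda,\ v_i',\ \lambda-v_i'\},\qquad \delta_d=\sum_{d_i=0}v_i+\sum_{d_i=1}(\lambda-v_i).
$$

Since $\psi\le\lambda+\tau'$, such an inequality can be active or violated only if

$$
2\delta_d\le\lambda+\tau'-\tau/2.\tag{11}
$$

For distinct words $d$ and $d'$, a position where they differ contributes $\lambda$ to $\delta_d+\delta_{d'}$. Hence $\delta_d+\delta_{d'}\ge\lambda-2(\nu-1)\tau'$. If both words satisfied (11), we would get $\tau\le(4\nu-2)\tau'$, which is false.

So at most one word satisfies (11), and it can be identified without knowledge of the path. One query at this word reveals all inequalities (7) of this mode which are active or violated. □
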